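# Honest Adaptivity in Nonparametric Active Learning: Optimal Certificates for Every Label Budget and Pool Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive active learners reach the minimax excess risk without knowing the smoothness or the margin of the problem. They do not know what risk they have reached, so they cannot tell when to stop. We study learners that also return a *certificate*: an upper bound on their excess risk that is valid whenever the smoothness is at least some $s>0$.

- We determine the smallest possible certificate, up to logarithmic factors, for every label budget, pool size, smoothness $\alpha\ge s$ and margin exponent. Passive learners can certify their minimax rate only if $\alpha\le 2s$. Active learners with a large pool can certify theirs for every $s$ exactly when that rate is no faster than $1/n$. The general rate has an unbounded sequence of transitions, one for each even moment.
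- One procedure attains all these rates without knowing the smoothness or the margin. It needs no self-similarity condition and sees at most one label per point.

## 1 Introduction

The purpose of active learning is to reach a given accuracy with few labels. In nonparametric classification, the number of labels needed depends on the smoothness $\alpha$ of the regression function and on a margin exponent $\beta$, which are both unknown.

Minsker (2012) adapted to these parameters through confidence bands. This required extra assumptions, because bands that are both honest and adaptive do not exist over Hölder classes. Locatelli, Carpentier and Kpotufe (2017), henceforth LCK, removed those assumptions by giving up confidence statements. With $n$ labels and an arbitrary marginal, their learner attains the minimax excess risk $n^{-\alpha(1+\beta)/(2\alpha+d)}$ up to logarithms.

This settles adaptation for a fixed budget. A user who needs excess risk $\varepsilon$, however, must still choose the budget for the roughest plausible problem, and then adaptivity saves no labels. To stop earlier, the learner has to know that its classifier is already good. We determine when it can.

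The learner receives $m$ unlabeled points and uncovers $n\le m$ labels, so $n=m$ is passive learning. It returns a classifier and a number $\hat\varepsilon$ that must bound the excess risk, with high probability, on every problem of smoothness at least $s$.

**Statistical results.** We find the optimal size of $\hat\varepsilon$ as a function of $(n,m,s,\alpha,\beta,d)$. For unrestricted marginals there is no condition on these parameters, and the main consequences, up to logarithms, are the following.

- With a large pool, certifying accuracy $\varepsilon$ takes
$$\varepsilon^{-\frac{2\alpha+d}{\alpha(1+\beta)}}+\varepsilon^{-\frac{2s+d}{s(1+\beta)+d}}$$
labels. The first term is the cost of learning with known parameters. If $\alpha\beta\le\alpha+d$, it dominates however small $s$ is.
- A passive learner can certify its minimax rate only if $\alpha\le2s$. This condition is sufficient for $\beta\le1$. For larger $\beta$, obstructions of order $4,6,8,\dots$ appear, and each determines the rate for some parameters.
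- For $\beta\le 1$ we give the trade-off between labels and unlabeled points in closed form.

For example, let $d=4$, $\alpha=2$, $\beta=1$ and $s=1/4$. Budgeting for smoothness $s$ costs $\varepsilon^{-9}$ active labels. A passive learner needs $\varepsilon^{-5/2}$ examples to learn and $\varepsilon^{-11/2}$ to certify. An active learner does both with $\varepsilon^{-2}$ labels from a pool of size $\varepsilon^{-11/2}$, and neither exponent can be lowered.

We also find the optimal certificate under the strong density assumption, in the range $\alpha\le1$, $\alpha\beta\le d$ studied by Minsker.

**Algorithmic results.** Our procedure builds a classifier under a guessed smoothness, then checks at each finer scale how much mass could violate the guess. Most fine cells contain too few points for estimation. We bound the *number* of violating cells without locating them, using products of an even number of majority votes.

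**Paper outline.** Section 2 reviews earlier work and Section 3 gives the setting. Section 4 states the adaptive upper bound, the matching lower bound and their consequences. Section 5 describes the non-adaptive Subroutine. Appendix A contains the proofs.

## 2 Related Work

**Nonparametric active learning.** Castro and Nowak (2008) obtained minimax rates for smooth decision boundaries. For smooth regression functions, the passive rates are due to Audibert and Tsybakov (2007), and the active rates to Minsker (2012) and LCK. Later work treats adaptation to boundary smoothness (Locatelli et al., 2018) and other margin conditions (Kpotufe et al., 2022). None of these gives an observable error bound that adapts over full Hölder classes. The data-dependent bounds of Hanneke (2011) and Koltchinskii (2010) control the error relative to the best classifier in a given class. Balcan, Hanneke and Vaughan (2010) distinguished the cost of learning from that of verifying, mainly for realizable problems.

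**Adaptive confidence sets.** Honest confidence intervals cannot adapt to smoothness (Low, 1997). Confidence balls in $L_2$ adapt only over $[s,2s]$ (Robins and van der Vaart, 2006; Cai and Low, 2006; Bull and Nickl, 2013). See Carpentier (2013) for $L_p$, and Aronow and Lopatto (2026) for binary regression with unknown design. These results concern passive designs and norm losses. Our rate reduces to the familiar $L_2$ radius when $n=m$ and $\beta=0$. We know of no earlier characterization for the excess risk under a margin condition, even in the passive case.

**Testing.** Labeling nearby pairs from a pool is a tool of active property testing (Balcan, Blais, Blum and Yang, 2012; see also Blum and Hu, 2018). Our counting problem is a form of tolerant testing (Ingster, 2001; Kania et al., 2025). Moment-matching lower bounds go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). We adapt that method to sequential sampling from a finite pool.

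## 3 Preliminaries

### 3.1 The active learning setting

Let $X\in[0,1]^d$ have law $\mu$, let $Y\in\{-1,1\}$, and put $g(x)=\mathbb E[Y\mid X=x]$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int(-fg)_+\,d\mu\le1 .$$

**Active sampling.** The pool consists of $m$ independent copies of $(X,Y)$. The learner sees all features and sequentially uncovers at most $n$ labels, where $1\le n\le m$. It may randomize, and it returns a pair $(\hat f,\hat\varepsilon)$. As in Minsker (2012), $\mu$ is known. Corollary 1 removes this assumption when unlabeled data are unlimited.

### 3.2 Assumptions and Definitions

Let $G_l$ be the partition of $[0,1]^d$ into dyadic cells of side $2^{-l}$. Fix $c_1\in(0,1]$ and $\lambda,c_3\ge1$.

**Assumption 1 (Strong density).** For all $l$ and $Q\in G_l$, either $\mu(Q)=0$ or $\mu(Q)\ge c_12^{-ld}$.

**Assumption 2 (Smoothness).** $g\in\Sigma(\alpha)$. This means that its partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $\lambda$, and those of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\lambda$ for the norm $|\cdot|_\infty$.

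**Assumption 3 (Margin).** $\mu(|g|\le t)\le c_3t^\beta$ for all $t>0$.

**Definition 1.** The class $\mathcal P_0(\alpha,\beta)$ consists of the problems satisfying Assumptions 2 and 3. Its subclass $\mathcal P_1(\alpha,\beta)$ also satisfies Assumption 1. The class $\mathcal H(s)$ consists of all problems with $g\in\Sigma(\sigma)$ for some $\sigma\ge s$.

We write $\mathcal P_\gamma$ with $\gamma\in\{0,1\}$. Parameters are *admissible* if $0<s\le\alpha$ and $\beta\ge0$, and, when $\gamma=1$, also $\alpha\le1$ and $\alpha\beta\le d$.

**Definition 2 (Honesty).** A learner is $\delta$-honest on a class if $\mathbb P(\mathcal E(\hat f)\le\hat\varepsilon)\ge1-\delta$ for every problem in the class.

Let $\delta\in(0,1/2]$ and $L=\lceil\log_2(m/\delta)\rceil$. Constants $C,c,c'$ depend only on $d,s,\alpha,\beta,\lambda,c_1,c_3$. We write $x\lesssim y$ for $x\le CL^Cy$, and $x\asymp y$ for equality up to constant factors.

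## 4 Adaptive Results

The Subroutine of Section 5 takes a guess $\alpha'\ge s$ and is honest on $\mathcal H(s)$ whether or not the guess is right. We run it over a grid of guesses, as LCK do. Honesty makes the aggregation immediate.

> **Algorithm 1: Adapting to unknown smoothness**
>
> **Input:** $n,m,\delta,s,\lambda,\mu$.
>
> 1. For $i=0,\dots,L^2-1$, run the Subroutine with $\alpha'=s+i/L$ on a separate part of the pool.
> 2. Return the output with the smallest certificate, capped at $1$. If the runs need more than $m$ pool points, return any classifier and $\hat\varepsilon=1$.

### 4.1 Main Results

For $\sigma\in\{s,\alpha\}$ put $\kappa_\sigma=d/\sigma-\gamma\beta\ge0$, and define
$$\psi_0=n^{-\frac{1+\beta}{2+\kappa_\alpha}}\vee m^{-\frac{1+\beta}{2+\beta+\kappa_\alpha}},\qquad \psi_{\rm sp}=n^{-\frac{1+\beta+\kappa_s}{2+\kappa_s}} .$$
For an amplitude $a$, a width $h$ and an integer $j\ge1$, let
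$$K=a^{\gamma\beta}h^{-d},\qquad k=\frac{ma^\beta}{K},\qquad N_j=\min\{Kk^{2j},\ n(1\vee k)^{2j-1}\},$$
$$T_j=(h^\alpha/a)^{2j},\qquad \nu_j=a^{-2j}N_j^{-1/2},$$
with $T_0=1$ and $\nu_0=0$. Let $\mathcal D$ be the set of $(a,h)\in(0,1]^2$ with $h^\alpha\le a\le h^s$ and $ka^2\le1$. With $J=\lceil(1+\beta)/2\rceil$, set
$$\psi_j=\sup_{\mathcal D}\ a^{1+\beta}\min\{T_{j-1},\nu_j\},\qquad \psi=\max\{\psi_0,\psi_{\rm sp},\psi_1,\dots,\psi_J\}.$$

**Theorem 1 (Adaptive upper bound).** *Algorithm 1 is $\delta$-honest on $\mathcal H(s)$. For all admissible parameters and every problem in $\mathcal P_\gamma(\alpha,\beta)$, it satisfies $\hat\varepsilon\lesssim\psi$ with probability at least $1-\delta$.*

**Theorem 2 (Lower bound).** *Let the parameters be admissible, $\delta\le1/20$, and $c_3$ a large enough constant. Suppose a learner is $\delta$-honest on $\mathcal P_\gamma(s,\beta)\cup\mathcal P_\gamma(\alpha,\beta)$ and has $\mathbb P(\hat\varepsilon\le r)\ge1-\delta$ throughout $\mathcal P_\gamma(\alpha,\beta)$. Then*
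$$r\ge\frac{\psi}{C\log^C(2m)} .$$

Thus $\psi$ is the optimal size of a certificate. It does not improve if $\beta$ is known and only two smoothness values are possible.

**Remark 4.1.** The term $\psi_0$ is the cost of learning: the active rate for $n$ labels, limited by the passive rate for $m$. The term $\psi_{\rm sp}$ is the loss caused by one narrow spike that $n$ labels cannot find.

The other terms come from many small bumps. The region $\{|g|\approx a\}$ has mass $a^\beta$ and meets $K$ cells of width $h$, with about $k$ pool points each. When $ka^2\le1$, no cell can be checked individually. The learner can collect roughly $N_j$ tuples of $2j$ labels that share a cell. These reveal bumps of height $a$ on a fraction $\nu_j$ of the cells, through the moment of order $2j$. Lower moments do not help if that fraction is below $T_{j-1}$, because an $\alpha$-smooth function can imitate them.

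#### 4.1.1 Large pools and stopping rules

**Corollary 1.** *Suppose unlabeled points are unlimited and $\mu$ is unknown. There is a stopping rule with inputs $\varepsilon,\delta,s,\lambda$ such that, on $\mathcal H(s)$, the probability of returning $\hat f$ with $\mathcal E(\hat f)>\varepsilon$ is at most $\delta$. On every admissible $\mathcal P_\gamma(\alpha,\beta)$, with probability at least $1-\delta$ it stops after at most*
$$\varepsilon^{-\frac{2+\kappa_\alpha}{1+\beta}}+\varepsilon^{-\frac{2+\kappa_s}{1+\beta+\kappa_s}}$$
*labels, up to a factor polylogarithmic in $1/(\varepsilon\delta)$. Under the conditions on $\delta,c_3$ in Theorem 2, this order is necessary for small $\varepsilon$, even if $\mu$ is known.*

Honesty therefore leaves the label exponent unchanged if and only if
$$\kappa_s(\beta-1-\kappa_\alpha)\le(1+\beta)\kappa_\alpha .$$
This holds for all $s\in(0,\alpha]$ exactly when $\beta\le1+\kappa_\alpha$, that is, when the minimax active rate is no faster than $1/n$.

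#### 4.1.2 Passive learning

**Corollary 2.** *Let $n=m$ and $\tau_j=2(j-1)(\alpha/s-1)$. Put*
$$\zeta_0=\frac{1+\beta}{2+\beta+\kappa_\alpha},\qquad \zeta_j=\frac{1+\beta+\tau_j}{2+\beta+\kappa_s-(\kappa_s/2-\tau_j)/j}\quad(j\ge1).$$
*Then $\psi=m^{-\zeta}$, where $\zeta$ is the minimum of $\zeta_0$ and of those $\zeta_j$ with $1\le j\le J$ and $\tau_j\le\kappa_s/2$.*

Certifying the minimax rate $m^{-\zeta_0}$ requires $\zeta_1\ge\zeta_0$. This means $\alpha\le2s$ for $\gamma=0$, and $\alpha\le 2s/(1+s\beta/d)$ for $\gamma=1$. For $\beta\le1$ nothing more is required.

Every higher order also matters. Take $\gamma=0$ and $\alpha=2s$, and let $d\to\infty$. Then $\kappa_s\zeta_0\to2+2\beta$, while
$$\kappa_s\zeta_j\to1+\beta+(2j-1)+\frac{\beta}{2j-1}.$$
So for any $j\ge2$, the choice $\beta=(2j-1)^2$ with $d$ large makes $\zeta_j$ the unique minimum.

#### 4.1.3 Intermediate pools

**Corollary 3.** *If $\beta\le1$, then for all $n\le m$,*
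$$\psi^{\frac1{1+\beta}}=\max\Big\{n^{-\frac1{2+\kappa_\alpha}},\ \ m^{-\frac1{2+\beta+\kappa_\alpha}},\ \ m^{-\frac1{2+\beta+\kappa_s/2}},\ \ n^{-\frac14}\wedge(nm)^{-\frac1{4+\beta+\kappa_s}}\Big\}.$$

When $\kappa_\alpha\ge2$, the last entry is dominated by the first, so honesty costs only unlabeled data. When $\kappa_\alpha<2$, the rate can depend on the product $nm$.

### 4.2 General Remarks

**Why certificates can adapt.** A confidence band must exclude every spike. A certificate only has to exclude spikes of appreciable total mass. A large pool supplies groups of nearby points, and a random sample of these groups is enough to bound that mass.

**Scope.** The bounds match only up to logarithmic factors, and we do not study running time. For finite pools the upper bound uses knowledge of $\mu$. Under strong density with $\alpha>1$ or $\alpha\beta>d$, Theorem 1 still applies with $\gamma=0$, but we do not claim that it is sharp there.

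## 5 Non-Adaptive Subroutine

### 5.1 Description of the Subroutine

Fix the guess $\alpha'\ge s$. Let $\mathcal V$ be the space of polynomials of degree less than $\alpha'$, and let $\rho=\dim\mathcal V$. Put $\lambda_1=(2\rho+1)e^d\lambda$. Let $D$ be the smallest integer with $\lambda_12^{-Ds}\le\frac12n^{-1/2}$.

**Resources.** A run has at most $S=\lceil C_0L^5\rceil$ steps, where $C_0$ depends only on $d,s,\lambda,\rho$. Set
$$n_0=\Big\lfloor \frac n{L^2S}\Big\rfloor,\qquad m_0=\frac m{2L^3S},\qquad \ell=\log\frac{16\rho mL^2S}\delta,$$
$$u_l=\lambda_12^{-l\alpha'},\qquad a_l=64\rho^2Du_l,\qquad b_l=\lceil8\rho^2\ell u_l^{-2}\rceil .$$
Each step may read $n_0$ labels. It has its own part of the pool, whose size is Poisson with mean $Lm_0$. Given measures with $\sum_i\mu_i\le L\mu$, independent marking splits this part into independent Poisson samples with intensities $m_0\mu_i$.

Every observation in $[-1,1]$ is replaced by a random sign with the same mean. In particular the random sets below take finitely many values, so all choices are measurable.

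**Local fits.** Let $\mu(B)>0$ and $\mu_B=\mu(\cdot\mid B)$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the image of $\mathcal V$ in $L_1(\mu_B)$, and extend the functionals by Hahn–Banach. This gives at most $\rho$ polynomials $q_i$ with $\int|q_i|d\mu_B=1$, and functions $|\omega_i|\le1$, such that
$$\Pi_Bf=\sum_i\Big(\int\omega_if\,d\mu_B\Big)q_i$$
reproduces $\mathcal V$ almost everywhere on $B$. When $\rho=1$, take $q_1=\omega_1=1$.

The *core* $B^\circ$ is the set of points of $B$ at which $\Pi_B$ reproduces $\mathcal V$ and $\sum_i|q_i|\le2\rho$. By Markov's inequality, $\mu(B^\circ)\ge\mu(B)/2$. For $x\in B^\circ$,
$$\Pi_Bf(x)=\int\omega_{B,x}\,f\,d\mu_B,\qquad \omega_{B,x}=\sum_iq_i(x)\omega_i,\qquad|\omega_{B,x}|\le2\rho .\tag{1}$$

The *pieces* of a set $A$ at depth $l$ are obtained as follows. For each $Q\in G_l$, take $B_1=A\cap Q$ and $B_{i+1}=B_i\setminus B_i^\circ$, and keep those among $B_1,\dots,B_L$ that have positive mass. Each point lies in at most $L$ pieces. The cores are disjoint and cover $A$ up to mass $2^{-L}$.

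**Building the classifier.** The first stage is the refinement scheme of LCK, modified to use only pool points. It maintains active sets $A_l$. We write $g_{l,l'}$ for the function equal to $\Pi_Bg$ on the core of each piece $B$ of $A_l$ at depth $l'$.

> **Algorithm 2: Building the classifier**
>
> Set $A_0=[0,1]^d$. For $l=0,1,\dots$, using one step for each $l$:
>
> 1. Give each piece $B$ of $A_l$ at depth $l$ a sample of intensity $m_0\mu|_B$. Call $B$ *heavy* if it receives at least $b_l$ points.
> 2. If $b_l\,(1\vee\#\{\text{heavy pieces}\})>n_0$, set $H_l=\emptyset$ and $l^*=l$, and stop.
> 3. In each heavy piece, use $b_l$ labels to estimate the coefficients $\int\omega_ig\,d\mu_B$. This defines an estimate $\hat g_l$ of $g_{l,l}$ on the union $H_l$ of their cores.
> 4. Set $A_{l+1}=\{x\in H_l:|\hat g_l(x)|\le2a_l\}$.
>
> **Output:** $\hat f(x)=\operatorname{sign}\hat g_l(x)$ for the last $l$ with $x\in H_l$. Set $\hat f=1$ outside $H_0$ and at ties.

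For $l<l^*$ we have $b_l\le n$. Hence $u_l\ge n^{-1/2}$ and $l<D$.

**Building the certificate.** The second stage uses the following lemma.

**Lemma 1 (Counting).** *Consider $K_0$ independent arms. Arm $i$ holds a visible $\mathrm{Poisson}(k_0)$ number of i.i.d. signs with unknown mean $\theta_i$. Fix $t\in(0,1]$, $\ell\ge1$ and an integer $j\ge1$. By reading at most $n_0$ signs one can compute $U\le K_0$ such that the following holds with probability at least $1-3(n_0+1)e^{-\ell}$.*

*First, $\#\{i:|\theta_i|\ge t\}\le U$. Second, if $\max_i|\theta_i|\le u\le t/4$, then:*

*(a) If $k_0t^2\ge70\ell$, then $U\le C\ell^2K_0/(n_0t^2)$, and $U=0$ when $n_0t^2\ge33\ell K_0$.*

*(b) If $k_0t^2<70\ell$, then with $N=\min\{K_0k_0^{2j},n_0(1\vee k_0)^{2j-1}\}$,*
$$U\le C_j\,\ell^{j+1}K_0\max\{(u/t)^{2j},\ t^{-2j}N^{-1/2}\}.$$

For $l\le l'<D$, an *atom* of $(l,l')$ is a set $E=B^\circ\cap B'^\circ$ of positive mass, where $B$ and $B'$ are pieces of $A_l$ at depths $l'$ and $l'+1$. Choose $x_1,\dots,x_\rho\in E$ such that
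$$\sup_E|q|\le2\rho\max_i|q(x_i)|\qquad\text{for all }q\in\mathcal V.\tag{2}$$
By Cramer's rule, it suffices to take points whose interpolation determinant for $\mathcal V|_E$ is at least half its supremum, and to repeat a point if $\dim\mathcal V|_E<\rho$.

Fix $i\le\rho$ and a dyadic number $v$. We turn each atom with mass in $(v,2v]$ into an arm. Give it samples of intensities $\frac12m_0v\mu_{B'}$ and $\frac12m_0v\mu_B$. These are available because $\sum_Ev\mu_{B}\le\sum_B\mu|_B\le L\mu$, and likewise for $B'$.

A point of the first sample yields $Y\omega_{B',x_i}(X)/(2\rho)$, and a point of the second yields $-Y\omega_{B,x_i}(X)/(2\rho)$. Merged in random order, they form an arm with
$$k_0=m_0v,\qquad\theta_E=\frac{(g_{l,l'+1}-g_{l,l'})(x_i)}{4\rho}.\tag{3}$$

Let $W_l$ be the set of points of $A_l$ that, for some $l'\in[l,D)$, lie in no atom of $(l,l')$ of mass above $2^{-dD-L}$.

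> **Algorithm 3: Building the certificate**
>
> Loop over all
> - $l<l^*$, and $a\in\{a_l,2a_l,4a_l,\dots\}$ with $a\le2\rho+1$;
> - $l'\ge l$ with $\lambda_12^{-l's}>a/2$;
> - $v\in\{2^{-1},\dots,2^{-dD-L}\}$ and $i\le\rho$.
>
> Apply Lemma 1 to the arms (3) with $t=a/(16\rho^2D)$, using one step for each $j\le L$. Let $U_{l,a,l',v,i}$ be the smallest result.
>
> **Output:**
> $$\hat\varepsilon=\sum_{l\le l^*}2a_{l-1}\,\mu(A_l\setminus H_l)+\sum_{l<l^*}\mu(W_l)+\sum_{l,a,l',v,i}4av\,U_{l,a,l',v,i}.\tag{4}$$

Each of $l,a,l',v,j$ takes $O(L)$ values, which justifies the bound $S$.

### 5.2 Non-Adaptive Results

**Theorem 3.** *Let $\alpha'\ge s$ and let the problem lie in $\mathcal H(s)$. With probability at least $1-\delta/(2L^2)$, both of the following hold.*

1. *$\mathcal E(\hat f)\le\hat\varepsilon$.*
2. *If the problem lies in an admissible $\mathcal P_\gamma(\alpha,\beta)$ and $\alpha-1/L\le\alpha'\le\alpha$, then $1\wedge\hat\varepsilon\lesssim\psi$.*

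### 5.3 Remarks on the Subroutine

**Even products.** A product of $2j$ independent majority votes from one arm is bounded and has nonnegative mean. Rough cells therefore cannot cancel one another or inflate the variance.

**Fits in $L_1$.** The weights in (1) are bounded for every marginal. This lets us use high smoothness without querying outside the pool.

## Conclusion

We have characterized what a nonparametric classifier can honestly report about its own excess risk, from passive learning to unlimited pools. Selective labeling removes the classical factor-of-two limit on honest adaptation. The exact logarithmic factors remain open, as do finite pools with unknown marginal and higher smoothness under strong density.

## Appendix A. Proofs of the theoretical results

We use one elementary implication several times. For $\sigma\in\{s,\alpha\}$ and $u,w>0$,
$$w\le u^\beta\ \text{ and }\ mw^{1-\gamma}u^{2+d/\sigma}\le1\quad\Longrightarrow\quad uw\le m^{-\frac{1+\beta}{2+\beta+\kappa_\sigma}}.\tag{5}$$
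For $\gamma=1$, the second hypothesis bounds $u$. For $\gamma=0$, we have $uw\le\min\{u^{1+\beta},u^{-1-d/\sigma}/m\}$. The same argument proves (5) with $\lesssim$ throughout.

### A.1 Proof of Theorem 3

**Step 1: A favorable event.** At each depth of Algorithm 2, we require two things:

- Each coefficient is estimated within $u_l/(2\rho)$, so that $|\hat g_l-g_{l,l}|\le u_l$ on $H_l$.
- Each piece with $m_0\mu(B)\ge2b_l+8\ell$ is heavy.

There are at most $\rho n$ coefficients, and each fails with probability at most $2e^{-\ell}$ by Hoeffding's inequality. There are at most $m$ such pieces, and each fails with probability at most $e^{-\ell}$ by the Poisson lower tail bound.

We also require the conclusions of Lemma 1 at every step of Algorithm 3. Each step uses fresh data, so given the past it fails with probability at most $8\rho me^{-\ell}=\delta/(2L^2S)$. From now on assume that no step fails.

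**Step 2: Approximation.** Let $g\in\Sigma(\sigma)$ and $\sigma'\le\sigma\wedge\alpha'$. On a cell of side $h$, the Taylor polynomial of degree $\lceil\sigma'\rceil-1$ belongs to $\mathcal V$ and is within $e^d\lambda h^{\sigma'}$ of $g$. By (1), on the cores,
$$|g-g_{l,l'}|\le\lambda_12^{-l'\sigma'}.\tag{6}$$
This holds with $\sigma'=s$ in part 1, and also with $\sigma'=\alpha'$ in part 2.

**Step 3: Honesty.** The loss outside $H_0$ is covered by the term $l=0$ of the first sum in (4), since $a_{-1}\ge1$.

Let $x\in H_0$, let $l$ be the last depth with $x\in H_l$, and put $z=|g-g_{l,l}|(x)\le2\rho+1$. Then $-\hat f(x)g(x)\le-|\hat g_l(x)|+u_l+z$. If $x\notin A_{l+1}$, then $|\hat g_l(x)|>2a_l$ and the right side is at most $z-a_l$. In either case,
$$(-\hat fg)_+(x)\le2a_l\mathbf 1\{x\in A_{l+1}\setminus H_{l+1}\}+\sum_a2a\,\mathbf 1\{z\ge a\},\tag{7}$$
where $a$ ranges as in Algorithm 3. On $W_l$ we bound the loss by $1$ instead.

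Suppose $x\notin W_l$ and $z\ge a$. Let $l(a)$ be the first depth with $\lambda_12^{-l(a)s}\le a/2$. Since $a\ge n^{-1/2}$, we have $l(a)\le D$. By (6), $l(a)>l$ and $|g_{l,l(a)}-g_{l,l}|(x)\ge a/2$. Hence some $l'\in[l,l(a))$ satisfies
$$|g_{l,l'+1}-g_{l,l'}|(x)\ge a/(2D).$$
On the atom $E$ containing $x$, this difference is a polynomial in $\mathcal V$. By (2) and (3), $|\theta_E|\ge t$ for some $i$. By Lemma 1, such points $x$ have total mass at most $\sum_{l',v,i}2vU_{l,a,l',v,i}$. Integrating (7) proves part 1.

**Step 4: The first two sums in (4).** Assume the conditions of part 2. If $n\lesssim1$, then $\psi\gtrsim1$ and there is nothing to prove. So we may assume $n_0\ge1$, $J\le L$ and $m\ge1/c_1$. Then $n_0\gtrsim n$ and $m_0\gtrsim m$. Since $D\le CL$, we have $u_l\asymp2^{-l\alpha}$ for $l\le D$.

By (6), $|g|\le4a_{l-1}$ on $A_l$ for $l\ge1$. The margin condition gives
$$\mu(A_l)\lesssim u_l^\beta,\tag{8}$$
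which is trivial for $l=0$.

If $\gamma=1$, then $\rho=1$, and all pieces and atoms are dyadic cells of positive mass. So in both regimes, a family of cores or atoms at width $h$, with total mass $w>0$, has cardinality
$$\lesssim w^\gamma h^{-d}.\tag{9}$$

For $\gamma=1$, the sets $W_l$ are null. For $\gamma=0$, each $(l,l')$ has at most $L^22^{dD}$ atoms, so
$$\mu(W_l)\le D(2+L^2)2^{-L}\lesssim1/m\le\psi_0 .$$

At $l=l^*$, the stopping condition with (8) and (9) gives $n\lesssim u_l^{-2-\kappa_\alpha}$. Hence $a_{l-1}\mu(A_l)\lesssim u_l^{1+\beta}\lesssim\psi_0$.

For $l<l^*$, the set $A_l\setminus H_l$ is covered by $W_l$ and the cores of the pieces that are not heavy. Let these cores have total mass $w>0$. Each has mass $\lesssim1/(mu_l^2)$, so (9) gives $mw^{1-\gamma}u_l^{2+d/\alpha}\lesssim1$. By (5) and (8), $a_{l-1}w\lesssim\psi_0$.

**Step 5: The last sum in (4).** Fix one term. Put $h=2^{-l'}$, let $K_0\ge1$ be the number of arms, and let $w=K_0v$. Then
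$$h^\alpha\lesssim a\lesssim h^s,\qquad w\lesssim a^\beta,\qquad K_0\lesssim w^\gamma h^{-d},\qquad a\lesssim t\le a.$$
By (3) and (6), every arm has $|\theta_E|\le u_{l'}\le t/4$.

*Case (a) of Lemma 1.* The term is $\lesssim aw/(na^2)\lesssim a^{\beta-1}/n$. It vanishes unless $na^2\lesssim K_0\lesssim a^{-\kappa_s}$. Thus only $n^{-1/2}\le a\lesssim n^{-1/(2+\kappa_s)}$ contributes. In this range,
$$a^{\beta-1}/n\lesssim n^{-(1+\beta)/2}\vee\psi_{\rm sp}\le\psi.$$

*Case (b) of Lemma 1.* Extend the notation of Section 4.1 to a general mass $w$ by setting
$$k=mw^{1-\gamma}h^d,\qquad N_j=\min\{mwk^{2j-1},\ n(1\vee k)^{2j-1}\}.$$
This agrees with the earlier definitions when $w=a^\beta$. We have $k_0\gtrsim k$ and $K_0k_0\gtrsim mw$. Hence $ka^2\lesssim1$, and the term is
$$\lesssim\Phi(a,h,w):=aw\min_{0\le j\le J}\max\{T_j,\nu_j\}.$$
The index $j=0$ corresponds to $U\le K_0$.

**Step 6: Conclusion.** It remains to show that $\Phi\lesssim\psi$. Divide $h$ by a suitable factor $CL^C$, then replace $a$ by $a\wedge h^s$, and then $w$ by $w\wedge a^\beta$. This changes $\Phi$ by a polylogarithmic factor and makes the constraints exact:
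$$h^\alpha\le a\le h^s\le 1,\qquad w\le a^\beta,\qquad ka^2\le1.$$

If $\gamma=1$, increasing $w$ to $a^\beta$ keeps these constraints and does not decrease $\Phi$. If $\gamma=0$, decrease $a$ with $h$ and $wa^2$ fixed, until $w=a^\beta$ or $a=h^\alpha$. Then $ka^2$ is unchanged, $aw$ and $T_j$ do not decrease, and
$$\nu_j^{-2}=\min\{mwa^2(ka^2)^{2j-1},\ na^2(a^2\vee ka^2)^{2j-1}\}$$
does not increase. So again $\Phi$ does not decrease. If we reach $a=h^\alpha$, then $\Phi\le aw\le\psi_0$ by (5).

We may therefore assume $w=a^\beta$, so that $(a,h)\in\mathcal D$. Put $u=h^\alpha\le a$. From $ka^2\le1$ we get $mu^{2+\beta+\kappa_\alpha}\le1$. Since $2J\ge1+\beta$,
$$a^{1+\beta}T_J\le u^{1+\beta}\le\psi_0.$$
Let $j\le J$ be the smallest index with $a^{1+\beta}T_j\le\psi$. If $j\ge1$, then $a^{1+\beta}T_{j-1}>\psi\ge\psi_j$, which forces $a^{1+\beta}\nu_j\le\psi$. If $j=0$, then $\nu_j=0$. In both cases $\Phi\le\psi$.

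The sum (4) has polylogarithmically many terms, so part 2 follows. ∎

### A.2 Proof of Lemma 1

*Case (a).* Let $b=\lceil32\ell/t^2\rceil\le k_0/2$ and $M=K_0\wedge\lfloor n_0/b\rfloor$. If $M=0$, return $K_0$. Otherwise draw $M$ arms uniformly without replacement and read $b$ signs from each.

Return $K_0$ if some drawn arm has fewer than $b$ signs, or an empirical mean of absolute value at least $t/2$. If neither occurs, return $0$ when $M=K_0$, and $K_0(1\wedge\ell/M)$ when $M<K_0$.

With probability at least $1-3Me^{-\ell}$, every drawn arm has enough signs and an estimation error below $t/4$. If more than $K_0\ell/M$ arms have $|\theta_i|\ge t$, then one of them is drawn with probability at least $1-e^{-\ell}$. The claims follow.

*Case (b).* For odd $b=2q+1$, let $\phi_b(\theta)$ be the mean of the majority of $b$ independent signs with mean $\theta$. This function is odd, and
$$\phi_b'(\theta)=b\binom{2q}q4^{-q}(1-\theta^2)^q.$$
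The coefficient lies in $[\sqrt b/2,\sqrt b]$, and $(1-\theta^2)^q\ge1/2$ for $\theta^2\le1/b$. So $\phi_b$ is increasing, and for $\theta\in[0,1]$,
$$\tfrac14\big(1\wedge\sqrt b\,\theta\big)\le\phi_b(\theta)\le\sqrt b\,\theta.\tag{10}$$

Let $b$ be the largest odd integer not exceeding $1\vee k_0/(4j)$. Then $b\ge(1\vee k_0)/(12j)$ and $bt^2\le70\ell$. An arm holds at least $2jb$ signs with probability $p_0\ge c_j(1\wedge k_0)^{2j}$. For $k_0\ge4j$ this follows from the Poisson lower tail bound. For $k_0<4j$ it follows from the probability of exactly $2j$ signs.

Select such arms independently, so that each arm is selected with overall probability $p=p_0\wedge n_0/(4jbK_0)$. Put $M=pK_0$. Then
$$Mb^{2j}\ge c_jN.\tag{11}$$
If $M<3\ell$, return $K_0$. The claimed bound holds because $c_jt^{4j}N\le3\ell(70\ell)^{2j}$.

Suppose $M\ge3\ell$. More than $2M$ arms are selected with probability at most $e^{-\ell}$, and in that event we return $K_0$. Otherwise the budget suffices to read $2j$ blocks of $b$ signs from each selected arm.

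Let $Z$ be the sum, over selected arms, of the product of the $2j$ block majorities. It is a sum of $K_0$ independent variables in $[-1,1]$, with variance at most $M$ and mean
$$\mathbb EZ=p\sum_i\phi_b(\theta_i)^{2j}.$$
By Bernstein's inequality, $|Z-\mathbb EZ|\le3\sqrt{M\ell}$ with probability at least $1-2e^{-\ell}$. Return
$$U=K_0\wedge\frac{(Z+3\sqrt{M\ell})_+}{p\,\phi_b(t)^{2j}}.$$
Every summand of $\mathbb EZ$ is nonnegative, so $U\ge\#\{i:|\theta_i|\ge t\}$. If all $|\theta_i|\le u$, then (10) and $bt^2\le70\ell$ give
$$U/K_0\le(C\ell)^j\Big[(u/t)^{2j}+6\sqrt\ell\,t^{-2j}(Mb^{2j})^{-1/2}\Big].$$
Now apply (11). ∎

### A.3 Proof of Theorem 1

View the pool as the start of an infinite i.i.d. sequence. The runs read at most $n$ labels and are allotted a $\mathrm{Poisson}(m/2)$ number of points in total.

With probability at least $1-\delta/2$, the conclusions of Theorem 3 hold for all runs, and then the smallest certificate is valid. The fallback certificate $1$ is always valid. This proves honesty.

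The pool is exceeded with probability at most $e^{-m/6}$. If this is larger than $\delta/2$, or if the grid has no point in $[\alpha-1/L,\alpha]$, then $m\lesssim1$ and the size bound is trivial. Otherwise it follows from part 2 of Theorem 3. ∎

### A.4 Proof of Theorem 2

We may take $\delta=1/20$, so that $L\asymp\log(2m)$.

**Step 1: A family of problems.** Fix $(a,h)\in(0,1]^2$ with $h^\alpha\le a\le h^s$. Define a cube $A$, a mass $w\asymp a^\beta$ and a function $\chi$ as follows.

- For $\gamma=0$, let $A=[0,\frac12]^d$ and $w=a^\beta$. Spread mass $1-w$ uniformly on $[\frac34,1]^d$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $A$ and to $1$ on $[\frac34,1]^d$.
- For $\gamma=1$, let $A=[0,z]^d$, where $z\in(\frac12a^{\beta/d},a^{\beta/d}]$ is a power of two, and let $w=z^d$. Use Lebesgue measure outside $A$, and put $\chi=\operatorname{dist}_\infty(\cdot,A)^\alpha$.

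Tile $A$ by dyadic cells of side in $(h/4,h/2]$. For $\gamma=1$ this is possible because $h\le a^{1/\alpha}\le a^{\beta/d}$. There are $K'\asymp K$ cells. The *plateau* of a cell is the concentric cube of half its side. Spread mass $w/K'$ uniformly on each plateau. This defines $\mu$. For $\gamma=1$, every dyadic cell of positive mass has mass at least its volume, so Assumption 1 holds.

For each cell $Q$, let $\varphi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $Q$ and equal to $1$ on the plateau. Set
$$g_\theta=c(a+\chi)+\sum_Q\theta_Q\varphi_Q.$$
Fix $c$ so small that, for $\sigma\in\{s,\alpha\}$, the bound $\max_Q|\theta_Q|\le2ch^\sigma$ implies $g_\theta\in\Sigma(\sigma)$ and $|g_\theta|\le1/2$.

All our choices will satisfy $|ca+\theta_Q|\ge ca/2$, so $|g_\theta|\ge ca/2$ almost everywhere. For $ca/2\le t<c$, the set $\{|g_\theta|\le t\}$ has mass at most $a^\beta$ when $\gamma=0$, and at most $(z+(t/c)^{1/\alpha})^d$ when $\gamma=1$. Both are at most $Ct^\beta$. The case $t\ge c$ is trivial, so Assumption 3 holds for large $c_3$.

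Labels on a plateau are i.i.d. with mean $ca+\theta_Q$. The other labels carry no information about $\theta$.

**Step 2: The term $\psi_0$.** Take $a=h^\alpha=c'\psi_0^{1/(1+\beta)}$, and draw the $\theta_Q$ independently and uniformly from $\{0,-2ca\}$. These problems lie in $\mathcal P_\gamma(\alpha,\beta)$.

Let $M_Q$ be the number of labels read in $Q$. Then $\sum_Q\mathbb E_\theta M_Q\le n\wedge ma^\beta$. By the chain rule, switching $\theta_Q$ gives a Kullback–Leibler divergence of at most $Ca^2\mathbb E_\theta M_Q$. By Pinsker's and Jensen's inequalities, the corresponding total variation, averaged over $\theta$ and $Q$, is at most
$$\big(Ca^2(n\wedge ma^\beta)/K\big)^{1/2}\le1/5$$
for small $c'$.

As in Assouad's lemma, the misclassified fraction of the plateau mass then has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/5$. But $\mathcal E(\hat f)\le r$ with probability at least $9/10$. Hence $r\ge caw/5\ge\psi_0/C$.

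**Step 3: A reduction to testing.** Let $\mathbb P_0$ be a mixture over problems of Step 1 that lie in $\mathcal P_\gamma(\alpha,\beta)$ and have $g\ge ca/2$. Let $\mathbb P_1$ be a mixture over problems of Step 1 in $\mathcal P_\gamma(s,\beta)$, under which $\mu(g=-ca)\ge w_1$ with probability at least $3/4$. We claim that if the laws of the learner's output are within total variation $1/4$, then
$$r\ge caw_1/3.\tag{12}$$

Indeed, the event $\{\hat\varepsilon\le r,\ \mu(\hat f=-1)\le2r/(ca)\}$ has probability at least $9/10$ under $\mathbb P_0$, hence at least $13/20$ under $\mathbb P_1$. So with positive $\mathbb P_1$-probability it occurs together with $\mathcal E(\hat f)\le\hat\varepsilon$ and $\mu(g=-ca)\ge w_1$. On that intersection, $r\ge\mathcal E(\hat f)\ge caw_1-2r$.

**Step 4: One spike.** Let $\theta=0$ under $\mathbb P_0$. Under $\mathbb P_1$, set $\theta_Q=-2ca$ in one uniformly chosen cell. By convexity and the chain rule,
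$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le Ca^2(n\wedge ma^\beta)/K.$$
Thus (12) gives, for small $c'$,
$$a^2\min\{n/K,\ k\}\le c'\quad\Longrightarrow\quad r\ge a^{1+\beta}/(CK).\tag{13}$$
Take $a=h^s$ equal to a small multiple of $n^{-1/(2+\kappa_s)}$. Then $K=a^{-\kappa_s}$, and $r\ge\psi_{\rm sp}/C$.

**Step 5: Matching moments.** Fix $1\le j\le J$ and $(a,h)\in\mathcal D$. Divide $h$ by a polylogarithmic factor and replace $a$ by $a\wedge h^s$, so that
$$(1\vee k)a^2\le c'L^{-2}.\tag{14}$$
The new pair is in $\mathcal D$, and the objective defining $\psi_j$ changes by a polylogarithmic factor. Put
$$p=c'L^{1-2j}\min\{T_{j-1},\nu_j\}.$$
It suffices to prove $r\ge pa^{1+\beta}/C$. If $pK'\le32$, this follows from (13) and (14). Assume $pK'>32$.

Let $u=ch^\alpha/2$ and $t=2ca$. Let $\Lambda_1,\dots,\Lambda_j$ be the Lagrange polynomials for the nodes $y_i=(iu/j)^2$, $1\le i\le j$. They satisfy $|\Lambda_i(t^2)|\le C(t/u)^{2j-2}$. Define two symmetric laws for $\theta$:

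- Under $\pi_0$, $\theta^2$ is uniform on the nodes.
- Under $\pi_1$, $\theta^2=t^2$ with probability $p$, and $\theta^2=y_i$ with probability $1/j-p\Lambda_i(t^2)$.

These weights are nonnegative because $p\le c'T_{j-1}$, and they sum to one. Interpolation and symmetry give
$$\int\theta^q\,d(\pi_1-\pi_0)=0\quad(q<2j),\qquad\Big|\int\theta^q\,d(\pi_1-\pi_0)\Big|\le Cpt^q\quad(q\ge2j).\tag{15}$$

Under $\mathbb P_i$, draw the $\theta_Q$ independently from $\pi_i$. The smoothness and sign conditions of Step 3 hold. Under $\mathbb P_1$, the number of cells with $\theta_Q=-t$ is binomial with mean $pK'/2>16$. It exceeds half its mean with probability at least $3/4$, so we may take $w_1=pw/4$. It remains to bound the total variation.

**Step 6: Information gained by sequential sampling.** Let $\bar k=CL(1\vee k)$ and $R=C\sqrt{\bar kL}$, with large constants. By (14), we can choose $c'$ so that $Ra\le1/8$.

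Halt the experiment if some plateau contains more than $\bar k$ pool points, or as soon as the sum of the labels read on some plateau exceeds $R$ in absolute value. Under either mixture, halting has probability at most $1/20$. For the first event, apply Chernoff's bound to the plateau of each of the $m$ points. For the second, condition on the pool and on $\theta$. There are at most $m$ partial sums, each with at most $\bar k$ terms and with mean at most $\bar ka\le R/2$ in absolute value, so Hoeffding's inequality applies.

Consider a label request before halting, on a plateau whose earlier labels are $z_1,\dots,z_q$. The priors are products, so the posterior of this plateau's parameter is proportional to $F\,d\pi_i$, where
$$F(\theta)=\prod_{i'\le q}\big(1+(ca+\theta)z_{i'}\big).$$
We have $q\le R^2$ and $|\sum z_{i'}|\le R$. For complex $|\theta|\le1/(4R)$,
$$|\log F(\theta)|\le R|ca+\theta|+q|ca+\theta|^2\le1.$$
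Hence $1/e\le F\le e$ on the supports of the priors. By Cauchy's estimate, the coefficient of $\theta^b$ in $F$ is at most $e(4R)^b$ in absolute value. Since $4Rt\le1/2$, (15) gives
$$\Big|\int F\,d(\pi_1-\pi_0)\Big|\le Cp(Rt)^{2j},\qquad\Big|\int\theta F\,d(\pi_1-\pi_0)\Big|\le Cpt(Rt)^{2j-1}.$$

The conditional means of the next label under $\mathbb P_0$ and $\mathbb P_1$ therefore differ by at most $Cpt(Rt)^{2j-1}$. Both lie in $[-\frac12,\frac12]$, so this request contributes at most $Cp^2a^{4j}R^{4j-2}$ to the divergence. It contributes nothing if $q\le2j-2$, since then $F$ and $\theta F$ have degree below $2j$.

Let $O_Q$ be the number of pool points on the plateau of $Q$. The number of contributing requests is at most $n$, and also at most $\sum_Q(O_Q-2j+1)_+$. Since
$$(O_Q-2j+1)_+\le O_Q\wedge\binom{O_Q}{2j},$$
its expectation is at most $C\min\{n,\ Kk(1\wedge k)^{2j-1}\}$.

Now $R^2\le CL^2(1\vee k)$. By the chain rule, the divergence between the halted experiments is at most
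$$CL^{4j-2}p^2a^{4j}N_j\le Cc'^2\le1/50.$$
By Pinsker's inequality, the original experiments are within total variation $\frac1{10}+\frac2{20}<\frac14$. Then (12) gives $r\ge pa^{1+\beta}/C$. Taking the supremum over $\mathcal D$ and $j$ completes the proof. ∎

### A.5 Proofs of Corollaries 1–3

On $\mathcal D$ we have $h^d\ge a^{d/s}$. So (5) gives, for every $j\ge1$,
$$\psi_j\le m^{-\frac{1+\beta}{2+\beta+\kappa_s}}\le m^{-\frac1{2+d/s}}.\tag{16}$$

**Proof of Corollary 1.** First suppose $\mu$ is known. In round $i\ge 1$, run Algorithm 1 with $n=2^i$, $m=\lceil(n/\varepsilon)^{2+d/s}\rceil$ and confidence parameter $\delta_i=\delta/(8i^2)$. Stop when $\hat\varepsilon\le\varepsilon/2$. A union bound gives correctness. By (16), all terms of $\psi$ that involve $m$ are at most $\varepsilon/n$. Theorem 1 then gives the label bound.

Now suppose $\mu$ is unknown, and put $\xi=\delta_i2^{-m}$ in round $i$. Round all features to the centers of a dyadic grid of depth at least $m$, so fine that every $g$ allowed in $\mathcal H(s)$ varies by at most $\xi$ on a cell. Use additional unlabeled points to form an empirical law $\hat\mu$ that is within total variation $\xi$ of the rounded marginal, with probability at least $1-\delta_i$.

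The rounded pool with its labels is then within total variation $2m\xi\le\delta_i$ of a sample from $(\hat\mu,g)$. Run Algorithm 1 with $\hat\mu$, and extend its classifier to be constant on grid cells. The true excess risk exceeds the excess risk under $\hat\mu$ by at most $2\xi\le\varepsilon/2$. Since $\sum_i3\delta_i\le\delta$, the rule remains correct.

For the label bound, note that Section A.1 uses Assumption 3 only for $t\ge n^{-1/2}$, and Assumption 1 only up to depth $D$. We have
$$\hat\mu(|g|\le t)\le c_3(t+\xi)^\beta+\xi,\qquad\hat\mu(Q)\ge\mu(Q)-\xi$$
for cells $Q$ of those depths, and $\hat\mu$ charges only cells of positive $\mu$-mass. So once $m$ exceeds a constant, the required assumptions hold for $\hat\mu$ in those ranges, with modified constants.

For the lower bound, suppose a correct rule stops within $n$ labels with probability at least $1-\delta$ on $\mathcal P_\gamma(\alpha,\beta)$. Truncate it at $n$ labels, and report $\hat\varepsilon=\varepsilon$ if it has stopped and $1$ otherwise. This learner is honest. Steps 2–4 of Section A.4 hold unchanged with $m=\infty$, and give
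$$C\varepsilon\ge n^{-\frac{1+\beta}{2+\kappa_\alpha}}\vee\psi_{\rm sp}.\qquad∎$$

**Proof of Corollary 2.** For $n=m$ we have $\psi_0=m^{-\zeta_0}$ and $\psi_{\rm sp}\le m^{-(1+\beta)/(2+\beta)}\le\psi_0$. Also $N_j=Kk^{2j}$, so $\nu_j=K^{-1/2}(ka^2)^{-j}$. If $\alpha=s$, the claim follows from (16) and $\zeta_j\ge\zeta_0$. Assume $\alpha>s$.

In logarithmic coordinates, $\mathcal D$ is a planar region bounded by three lines. The logarithm of the objective is a minimum of two affine functions, and it tends to $-\infty$ at infinity in $\mathcal D$. There is a direction in which neither affine function decreases, so the supremum is attained on the boundary.

On the side $a=h^\alpha$, the objective is at most $\psi_0$ by (5).

On the side $a=h^s$, it equals
$$a^{1+\beta}\min\big\{a^{\tau_j},\ a^{\kappa_s/2}(ma^{2+\beta+\kappa_s})^{-j}\big\}.$$
The first branch increases with $a$ and the second decreases. They cross within $\mathcal D$ exactly when $\tau_j\le\kappa_s/2$, and the value there is $m^{-\zeta_j}$. Otherwise the maximum on this side is at the corner $ka^2=1$.

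On the side $ka^2=1$, the objective is at most the monomial $a^{1+\beta}K^{-1/2}$, which is maximal at a corner. At the corner $a=h^\alpha$ it is at most $\psi_0$. At the corner $a=h^s$ it equals the objective for $j=1$, so it is at most $m^{-\zeta_1}$. ∎

**Proof of Corollary 3.** Here $J=1$ and $\psi_{\rm sp}\le n^{-(1+\beta)/2}\le\psi_0$. Since $k$ and $N_1$ are nondecreasing in $h$, we may take $h=a^{1/s}$. The remaining constraint is $a\le\bar a:=m^{-1/(2+\beta+\kappa_s)}$.

The objective is $\min\{a^{1+\beta},a^{\beta-1}N_1^{-1/2}\}$, where
$$N_1=\min\{m^2a^{2\beta+\kappa_s},\ n\vee nma^{\beta+\kappa_s}\}.$$
The first branch increases with $a$ and the second is nonincreasing. They cross at
$$a^*=m^{-\frac1{2+\beta+\kappa_s/2}}\vee\Big(n^{-\frac14}\wedge(nm)^{-\frac1{4+\beta+\kappa_s}}\Big),$$
so $\psi_1=(a^*\wedge\bar a)^{1+\beta}$.

The first entry of $a^*$ is at most $\bar a$, and $(nm)^{-1/(4+\beta+\kappa_s)}$ is a weighted geometric mean of $n^{-1/2}$ and $\bar a$. Thus $a^*>\bar a$ implies $a^*\le n^{-1/2}$, in which case $(a^*)^{1+\beta}\le\psi_0$. In all cases $\psi=\psi_0\vee(a^*)^{1+\beta}$. ∎
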